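# Multi-Armed Bandits with Arbitrary Exposure Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Multi-Armed Bandit in which a *contract* fixes the share of rounds owed to each arm, as a known but arbitrary function of the unknown means. Revenue guarantees, merit-based exposure and rationing rules are special cases. Compliance can be measured *per round* or in the *long term*. For every contract, we determine which pairs of errors are jointly achievable, up to factors polynomial in the number of arms and in $\log T$. A single algorithm with one parameter attains the whole frontier, both in the worst case and locally around each instance. The optimal long-term error depends only on the Jensen gaps of the contract, and has the same order as under full information. The two errors can be incompatible. In particular, decision-tree contracts fall into exactly five classes. In one of them the separately optimal errors are $T^{1/2}$ and $T^{2/3}$, but attaining the first raises the second to $T^{3/4}$.

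## 1 INTRODUCTION

### 1.1 Preliminaries

A platform that learns from its users often also has obligations to its providers. When these obligations depend on the providers' unknown quality, the platform has to learn what it owes while it is paying.

**Motivation** Baudry et al. (2024) promise arm $k$ a revenue $\lambda_k$ per round, which is a share $\lambda_k/\mu_k$ of the rounds. Their algorithms have per-round error of order $\sqrt T$, while a phased greedy rule has bounded long-term error on strictly feasible instances. They point out that an agreement must also say what happens when the promises cannot all be kept, and they leave open the treatment of legal contracts given by decision trees.

Such contracts have kinks and jumps. They may also give no exposure to the very arm whose mean decides which clause applies. We ask how accurately an arbitrary contract can be honored.

**Setting and notation** There are $K\ge2$ arms with 1-sub-Gaussian rewards and means $\mu\in\mathbb R^K$, and a known horizon $T\ge2$. An instance is *Gaussian* if arm $k$ has law $\mathcal N(\mu_k,1)$ for all $k$. At round $t$ the policy pulls $A_t$ and observes $Y_t$. We write $p_t\in\triangle_K$ for the law of $A_t$ given the history $\mathcal H_{t-1}$, and $N(t)$ for the vector of pull counts.

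A *box* is a set $B(x,w)=\prod_k[x_k-w_k,x_k+w_k]$ with half-widths $w_k\ge0$. A scalar $w$ gives a cube. Operations on vectors are coordinatewise, $e_k$ is a basis vector, and $\iota=\log(KT)\ge1$. The letter $C$ denotes absolute constants unless stated otherwise.

**Definition 1** (Contract)**.** *A contract is a Borel map $f:\mathbb R^K\to\triangle_K$ known to the learner. Arm $k$ is owed the share $f_k(\mu)$.*

**Evaluation** We use two metrics. Only the second lets errors cancel across rounds and across runs.

**Definition 2.** *The per-round and long-term errors are*
$$\mathcal P_T=\sum_{t=1}^T\mathbb E\|p_t-f(\mu)\|_1,\qquad \mathcal L_T=\max_{t\le T}\big\|\mathbb E[N(t)]-tf(\mu)\big\|_1 .$$
*For $1\le L\le P$, the pair $(L,P)$ is **achievable on** $\Theta\subset\mathbb R^K$ if one policy has $\mathcal L_T\le L$ and $\mathcal P_T\le P$ on all Gaussian instances with means in $\Theta$.*

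We always have $\mathcal L_T\le\mathcal P_T$. Reward maximization under minimum shares is the contract that gives the leftover to the best arm. If the means are positive and arm 1 is the unique best arm, the excess regret $\mathcal R_T$ and violation $\mathcal V_T$ of Baudry et al. satisfy
$$\tfrac12\min_{k\ne1}\big(\mu_k\wedge(\mu_1-\mu_k)\big)\,\mathcal P_T\le\mathcal R_T+\mathcal V_T\le\mu_1\mathcal P_T .$$
The same inequalities relate $\mathcal L_T$ to the sum of their long-term metrics, maximized over $t\le T$.

### 1.2 Comparison with the Literature

Finite-time results exist for particular contracts. Revenue guarantees are studied by Sinha (2023) and Baudry et al. (2024), and with contexts by Ben Yahmed et al. (2025). Wang et al. (2021) obtain per-round error $\widetilde{\mathcal O}(\sqrt T)$ for shares proportional to a Lipschitz merit that is bounded away from zero. They show by examples that neither assumption can simply be dropped. Response-adaptive randomization treats general regular targets through limit theorems (Hu and Zhang, 2004), recently including targets with zero coordinates (Yagouti et al., 2026). To our knowledge, neither the optimal long-term error of a general contract nor its trade-off with the per-round error was known.

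Our tools come partly from Bernoulli factories, which simulate an $f(p)$-coin from a $p$-coin (Keane and O'Brien, 1994). We borrow the consistent lower envelopes of Nacu and Peres (2005), which Łatuszyński et al. (2011) interpret as reverse supermartingales. Comparing a sample with its two halves comes from antithetic multilevel Monte Carlo (Giles and Szpruch, 2014; Blanchet and Glynn, 2015). Holtz et al. (2011) and Taylor (2026) relate simulation cost to smoothness and polynomial approximation. Our long-term lower bound uses Bernstein's telescoping argument, as Holtz et al. do.

The bandit problem needs more than these constructions provide. The noise law is unknown, and the target may vanish or jump. Samples are also free exactly to the extent that the contract already pays for them.

Finally, our per-round complexity is a self-consistent version of the modulus of continuity of Donoho and Liu (1991). Our classification is in the spirit of the one for partial monitoring (Bartók et al., 2014).

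### 1.3 Outline and Contributions

Section 2 introduces `PAL`, which serves the shares that are certainly due and assigns the rest by lottery. Section 3 bounds its errors (Theorem 1) and proves matching lower bounds for all policies (Theorem 2). Together they give the achievable region of **every contract** (Corollary 1). They also show that **bandit feedback does not change the optimal long-term rate**, even if the contract depends on arms that it never plays (Corollary 2).

Section 4 computes the region for all decision-tree contracts (Theorem 3). Table 1 summarizes the answer.

Table 1: Worst-case errors of decision-tree contracts, without logarithmic factors

| Class | Best $\mathcal L_T$ | Best $\mathcal P_T$ | Best $\mathcal P_T$ when $\mathcal L_T$ is optimal |
|---|---|---|---|
| constant | $0$ | $0$ | $0$ |
| self-revealing | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| marginal | $T^{1/2}$ | $T^{2/3}$ | $T^{2/3}$ |
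| conflicting | $T^{1/2}$ | $T^{2/3}$ | $T^{3/4}$ |
| discontinuous | $T$ | $T$ | $T$ |

## 2 ALGORITHMS

Set $J=\lceil\log_2T\rceil$, $\beta=16\iota$ and $R=K(J+1)+1$. The algorithm uses $I=R(J+1)\le CK\iota^2$ epochs. Epoch $i$ contains $m_i$ *regular* rounds, where $(m_i)$ takes each of the values $1,2,4,\dots,2^J$ exactly $R$ times, in increasing order. We put $m_0=1$.

At the start of epoch $i$, the *stream* of arm $k$ lists its rewards from the regular rounds of epoch $i-1$. To read past the end of a stream, the algorithm pulls that arm. We call such pulls *forced*. No reward is read twice, and play stops after $T$ pulls in total.

**Target allocation** The algorithm keeps a confidence box. The infimum $q$ of $f$ over this box is certainly owed, and only a mass $\delta=1-\|q\|_1$ is in doubt. With probability of order $\delta$, the algorithm investigates further and awards a large part of the epoch to one arm. The mixture is chosen so that the expected allocation is correct and at least $q/2$ is always served.

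---

**Algorithm 1** Pessimistic Allocation with a Lottery (`PAL`)

**Input:** $f$, $T$, exploration level $M\ge1$. **Init:** $\mathcal C_0=\mathbb R^K$, $q_0=0$.

**For** $i=1,\dots,I$:

1. Let $n_{i,k}$ be the smallest power of two that is at least $32\beta M+m_{i-1}q_{i-1,k}/16$. Set $w_i=\sqrt{\beta/n_i}$.
2. Read $n_{i,k}$ rewards of each arm $k$, and let $\widehat\mu_i$ be the vector of their means.
3. Set $\mathcal C_i=\mathcal C_{i-1}\cap B(\widehat\mu_i,4w_i)$, or $\mathcal C_i=\mathcal C_{i-1}$ if this is empty. Set $q_i=\inf_{\mathcal C_i}f$ and $\delta_i=1-\|q_i\|_1$.
4. With probability $2\delta_i/(1+\delta_i)$, compute $A=\texttt{Draw}(q_i,n_i)$ and set $\widehat p_i=\frac12q_i+\frac{1+\delta_i}2e_A$. Otherwise set $\widehat p_i=q_i/\|q_i\|_1$.
5. Play $m_i$ regular rounds, drawing arms independently from $\widehat p_i$.

---

**The lottery** The routine $\texttt{Draw}(q,n)$ aims to return an arm with law $(f(\mu)-q)/\delta$. Its obstacle is the *Jensen gap*
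$$\gamma(B)=\max_k\ \sup_X\big|\mathbb E f_k(X)-f_k(\mathbb EX)\big|,$$
where $X$ ranges over random vectors with values in the box $B$. (Such suprema are universally measurable in the center of the box, which suffices here.)

A *block of level* $j\in\{0,\dots,J\}$ consists of $n^j_k=n_k\vee2^j$ rewards of each arm $k$. Let $x(v)$ be the mean vector of a block $v$, and let $w^j=\sqrt{\beta/n^j}$. A block of level $j\ge1$ has two children $v_0,v_1$ of level $j-1$. The rewards of arms with $n_k<2^j$ are split into first and second halves. The other rewards are copied to both children. Hence $x(v)=\frac12(x(v_0)+x(v_1))$.

For a block $v$ of level $j$, define a margin and an offer by
$$b(v)=2(J+1)\,\gamma\big(B(x(v),4w^j)\big),\qquad y(v)=\delta^{-1}\big(f(x(v))-q-b(v)\mathbf 1\big)_+ .$$
Then define recursively
$$\bar\ell(v)=\tfrac12\big(\ell(v_0)+\ell(v_1)\big),\qquad \ell(v)=\bar\ell(v)+\alpha\big(y(v)-\bar\ell(v)\big)_+ .$$
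Here $\bar\ell=0$ at level 0, and $\alpha$ is the largest number in $[0,1]$ such that $\|\ell(v)\|_1\le1$.

---

**Algorithm 2** $\texttt{Draw}(q,n)$

**For** $j=0,\dots,J$:

1. Let $v^j$ be the block formed by the first $n^j_k$ rewards of each arm $k$ read during this call, reading more as needed.
2. Return arm $k$ with probability $\dfrac{\ell_k(v^j)-\bar\ell_k(v^j)}{1-\|\bar\ell(v^j)\|_1}$, where $0/0=0$. Otherwise continue.

If the loop ends without an answer, return arm 1.

---

## 3 THEORETICAL RESULTS

### 3.1 Auxiliary Results

Two quantities govern the problem.

**Curvature** The first measures how far the contract is from affine at each statistical scale:
$$\Lambda_T(\mu)=\sup_{0<n\le T}n\,\gamma\big(B(\mu,n^{-1/2})\big).$$
It is bounded in $T$ if $f$ has a Lipschitz gradient near $\mu$. It is $\mathcal O(T^{1-s/2})$ if $f$ is Hölder of order $s\le2$. For the ordinary bandit contract $f=e_{\arg\max_k\mu_k}$, it has order $\Delta^{-2}\wedge T$, where $\Delta$ is the smallest gap.

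**Blind boxes** The second measures what the contract fails to reveal about itself.

**Definition 3.** *A box $B$ with half-widths $w$ is $(M,t)$-blind if $w_k^2\,(M+t\inf_Bf_k)\le1$ for every $k$. With $\operatorname{osc}(B)=\max_k(\sup_Bf_k-\inf_Bf_k)$, set*
$$\Pi_T(\mu,M)=\sup\big\{t\operatorname{osc}(B):\ 0<t\le T,\ \mu\in B,\ B\text{ is }(M,t)\text{-blind}\big\}.$$

A blind box cannot be resolved by $M$ extra pulls per arm together with the pulls that are owed throughout the box. Note that $\Pi_T$ is nonincreasing in $M$. We write $\Lambda_T$ and $\Pi_T(M)$ for the suprema over $\mu$.

The following lemma, proved in Appendix A, shows that curvature controls both the bias and the cost of the lottery.

**Lemma 1** (Lottery)**.** *Suppose that $q\ge0$, that $\delta=1-\|q\|_1>0$, and that $q\le f$ on $B(\mu,3w^0)$. Run $\texttt{Draw}(q,n)$ on independent rewards. Let $A$ be its output and $W$ the number of rewards it reads after level 0. Then*
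$$\big\|q+\delta\,\mathbb E e_A-f(\mu)\big\|_1\le CK\iota^2\,\frac{1+\Lambda_T(\mu)}T,\qquad \delta\,\mathbb EW\le CK^2\iota^3\big(1+\Lambda_T(\mu)\big).$$

### 3.2 Upper Bounds on $\mathcal L_T$ and $\mathcal P_T$

**Theorem 1** (Upper bounds for `PAL`)**.** *For every contract, every $M\ge1$ and every 1-sub-Gaussian instance with means $\mu$,*
$$\mathcal L_T\le CK^3\iota^5\big(M+\Lambda_T(\mu)\big),\qquad \mathcal P_T\le CK^3\iota^5\big(M+\Lambda_T(\mu)+\Pi_T(\mu,M)\big).$$

The proof is in Appendix B.1. The theorem assumes no continuity, no minimum share and no feasibility margin.

### 3.3 Lower Bounds

**Theorem 2** (Lower bounds)**.** *Let $D=2^{11}K^3$. For every contract and every $\mu$, if $(L,P)$ is achievable on $B(\mu,2/\sqrt L)$, then*
$$\Lambda_T(\mu)\le C\iota^2L\qquad\text{and}\qquad\Pi_T(\mu,DL)\le8DP .$$
*With $C\iota^2$ replaced by $CK\iota^2$, the first inequality also holds for policies that observe all $K$ rewards in every round.*

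The proof is in Appendix B.2. Substituting these bounds into Theorem 1 gives our main result.

**Corollary 1** (Achievable region)**.** *If $(L,P)$ is achievable on $B(\mu,2/\sqrt L)$, then `PAL` with $M=DL$ satisfies*
$$\mathcal L_T\le CK^6\iota^7L\qquad\text{and}\qquad\mathcal P_T\le CK^6\iota^7P$$
*on every 1-sub-Gaussian instance with means $\mu$. Up to factors polynomial in $K$ and $\iota$, the pairs achievable on $\mathbb R^K$ are exactly those with*
$$L\ge1+\Lambda_T\qquad\text{and}\qquad P\ge L+\Pi_T(L).$$

The competing policy in the first statement may be designed for one small cube. `PAL` is not told where that cube is. Taking $M=1$ gives a second consequence.

**Corollary 2** (Long-term error)**.** *Let $\mathcal L_T^\star$ be the minimax long-term error of a contract, under either bandit or full-information feedback. Then*
$$\frac{\Lambda_T}{CK\iota^2}\le1+\mathcal L^\star_T\le CK^3\iota^5(1+\Lambda_T).$$

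For example, take $f(\mu)=(\Phi(\mu_3),1-\Phi(\mu_3),0)$, with $\Phi$ the normal distribution function. The shares are indexed on an arm that is owed nothing. Here $\Lambda_T=\mathcal O(1)$ and $\Pi_T(M)\asymp T/\sqrt M$. Polylogarithmic long-term error is therefore possible, but every policy that attains it has nearly linear per-round error.

## 4 DECISION-TREE CONTRACTS

**Definition 4.** *A decision-tree contract has the form $f(\mu)=F(\phi_1(\mu_1),\dots,\phi_K(\mu_K))$. Each $\phi_k:\mathbb R\to\mathbb R$ is $C^1$, with $|\phi_k'|$ bounded away from $0$ and $\infty$. The map $F$ is affine on each cell of a finite partition of $\mathbb R^K$, whose cells are defined by finitely many strict or weak linear inequalities.*

Call a box *silent* if, for every $k$ with $w_k>0$, the share $f_k$ vanishes somewhere in the box. A continuous, nonconstant decision-tree contract is:

- *self-revealing* if, for every $k$, $F_k$ is bounded away from zero on each full-dimensional cell where $\partial_kF\ne0$;
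- *conflicting* if there are silent boxes of arbitrarily small diameter on which $f$ is not constant;
- *marginal* if it is neither.

**Theorem 3** (Classification)**.** *Every decision-tree contract belongs to exactly one of the five classes below. Up to powers of $\log T$ and constants depending on the contract, a pair $1\le L\le P$ is achievable on $\mathbb R^K$ if and only if it satisfies the stated condition.*

1. *Constant: no condition.*
2. *Self-revealing: $L\ge\sqrt T$.*
3. *Marginal: $L\ge\sqrt T$ and $P\ge T^{2/3}$.*
4. *Conflicting: $L\ge\sqrt T$ and $LP^2\ge T^2$.*
5. *Discontinuous: $L\ge T$.*

The proof is in Appendix B.3.

**Rules for the unfeasible case** Let $[x]_a^b$ denote clipping to $[a,b]$. A revenue guarantee $\lambda_k\in(0,1)$ gives arm $k$ the claim $c_k=\lambda_k/[\mu_k]_{\lambda_k}^1$. Any piecewise affine rule in the claims is a decision-tree contract: take $\phi_k(x)=\lambda_k/x$ on $[\lambda_k,1]$ and extend it by its tangents. The rationing rule then determines the rate.

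- *Fixed priority* serves the claims in a fixed order and splits any surplus equally. It depends on $c_k$ only where $f_k\ge c_k\ge\lambda_k$, so it is self-revealing.
- *Equal losses* sets $f_k=(c_k-u)_+$, with $u$ chosen so that the shares sum to one. Take $K=3$, $\lambda_3\le\frac12$ and $c_1=c_2=1$. Then $f_3=(2c_3-1)_+/3$, so the rule is conflicting.
- *Smallest claim first* jumps when two equal claims cannot both be served, so it is discontinuous.

The marginal class is also nonempty. Take $K=2$, $m=[\mu_1]_0^{1/4}$ and $f_2=[\mu_2]_m^{2m}$. On the cell $m<\mu_2<2m$, the share $f_2$ depends on $\mu_2$ and approaches zero. Every silent box has $w_1=0$ and $m=0$, so $f$ is constant on it.

The linear rate of the last class is a worst case. With $M=1$, Theorem 1 still gives polylogarithmic long-term error at every instance around which $f$ is smooth.

## CONCLUSION

The curvature of a contract determines its optimal long-term error. Its blind boxes determine the per-round error that must accompany any given long-term error.

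The results have three limitations. The factors in $K$ and $\log T$ are not optimized, and specialized algorithms have smaller ones on the contracts they cover. `PAL` needs infima and Jensen gaps over boxes, which may be expensive to compute. Finally, our metrics add overpayment and underpayment, so they do not describe the trade-off between these two that Baudry et al. (2024) study for revenue guarantees.

## A TECHNICAL LEMMAS

We work under the assumptions of Lemma 1 and generate all rewards of $v^J$ in advance. The definition of $\ell$ gives $\ell\le\bar\ell\vee y$ and $\|\ell\|_1\ge1\wedge\|y\|_1$. Since $\sum_k(f_k-q_k)=\delta$ everywhere, we also have $\|y(v)\|_1\ge1-Kb(v)/\delta$. Therefore
$$\delta\big(1-\|\ell(v)\|_1\big)\le Kb(v).\tag{1}$$

**Lemma 2** (Symmetry)**.** *The probability that the loop of `Draw` returns $k$ at a level at most $j$ equals $\mathbb E\,\ell_k(v^j)$.*

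*Proof.* Consider the binary tree of descendants of $v^j$. The algorithm climbs from its leftmost leaf. We first show that starting from any other fixed leaf gives the same output law.

Move that leaf to the leftmost position by swapping children along its path. A swap at level $i$ permutes only rewards of arms with $n_k<2^i$. These arms are split at all higher levels too, so the swap does not alter the siblings of that block or of its ancestors. It also preserves the mean vectors of the block and its ancestors. As the recursion is symmetric in the two children, $\ell$ and $\bar\ell$ are unchanged along the path. The swaps form a fixed permutation of the i.i.d. rewards of each arm, which proves the claim.

We may thus start from a uniformly random leaf. Condition on the rewards and use induction on the level. The probability of returning $k$ strictly below a block $v$, when starting under it, is $\bar\ell_k(v)$. The climb then reaches $v$ with probability $1-\|\bar\ell(v)\|_1$, so the step at $v$ adds $\ell_k(v)-\bar\ell_k(v)$. □

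Let $B_j=B(\mu,w^j)$. Let $\mathcal G$ be the event that $x(v)\in B_j$ for every $j$ and every level-$j$ block $v$ in the tree of $v^J$. Sub-Gaussian concentration gives
$$\mathbb P(\mathcal G^c)\le2^{J+2}Ke^{-\beta/2}\le\eta:=(KT)^{-4}.$$

**Lemma 3** (No overpayment)**.** *On $\mathcal G$, we have $\delta\,\ell(v^J)\le f(x(v^J))-q$.*

*Proof.* Fix $k$ and let $g=f_k-q_k$, which is nonnegative on $B(\mu,3w^0)$. Put
$$\gamma_j=\gamma(B(\mu,3w^j)),\qquad s_j=\sum_{i=j}^{J-1}\gamma_i\le J\gamma_j .$$
On $\mathcal G$, every level-$j$ block satisfies $B(\mu,3w^j)\subset B(x(v),4w^j)$, and so $b(v)\ge2(J+1)\gamma_j$.

Call level $j$ *high* if $\inf_{B_j}g\ge s_j$, and *low* otherwise. Level $J$ is high, and so is every level above a high one.

Suppose that $j$ is low, and take $z\in B_j$ with $g(z)<s_j$. For $x\in B_j$, the reflection $2z-x$ lies in $B(\mu,3w^j)$. Hence
$$g(x)\le g(x)+g(2z-x)\le2g(z)+2\gamma_j\le2(J+1)\gamma_j .$$
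Thus $y_k=0$ at all low levels, and consequently $\ell_k=0$ there.

At high levels we prove by induction that $\delta\ell_k(v)\le g(x(v))-s_j$. The right side is nonnegative and $b(v)\ge s_j$, so it bounds $\delta y_k(v)$. If $j=0$ or level $j-1$ is low, then $\bar\ell_k(v)=0$. Otherwise,
$$\delta\bar\ell_k(v)\le\tfrac12\big(g(x(v_0))+g(x(v_1))\big)-s_{j-1}\le g(x(v))+\gamma_{j-1}-s_{j-1}=g(x(v))-s_j .$$
The induction follows from $\ell\le\bar\ell\vee y$. Since $s_J=0$, the lemma follows. □

**Proof of Lemma 1.** Write $\Lambda=\Lambda_T(\mu)$.

*Cost.* On $\mathcal G$, the box $B(x(v^j),4w^j)$ lies in the cube with center $\mu$ and radius $5\sqrt{\beta2^{-j}}\ge T^{-1/2}$. Hence
$$b(v^j)\le\bar b_j:=50(J+1)\beta\Lambda2^{-j}.$$
By (1) and Lemma 2,
$$\delta\,\mathbb P(\text{no answer at levels}\le j)\le K\bar b_j+\eta.\tag{2}$$
Passing from level $j$ to level $j+1$ reads at most $K2^j$ rewards. Therefore
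$$\delta\,\mathbb EW\le\sum_{j<J}K2^j(K\bar b_j+\eta)\le CK^2\iota^3(1+\Lambda).$$

*Bias.* Fix $k$ and keep $g=f_k-q_k$. Let $X=x(v^J)$ if this point is in $B_J$, and $X=\mu$ otherwise. Since $g\ge0$ on $B_J$, Lemma 3 gives $\delta\,\mathbb E\ell_k(v^J)\le\mathbb Eg(X)+\eta$.

The truncation shifts the mean by $h=\mathbb EX-\mu$. Rewards have variance at most one, so Cauchy–Schwarz gives $|h|\le\sqrt\eta\,w^J$. Let $X'$ equal $X$ with probability $1/(1+\sqrt\eta)$, and $\mu-h/\sqrt\eta$ otherwise. Then $X'\in B_J$ and $\mathbb EX'=\mu$. As $0\le g\le1$ on $B_J$,
$$\mathbb Eg(X)\le(1+\sqrt\eta)\,\mathbb Eg(X')\le g(\mu)+\gamma(B_J)+\sqrt\eta .$$
Since $\gamma(B_J)\le\bar b_J$, we obtain
$$\delta\,\mathbb E\ell_k(v^J)\le f_k(\mu)-q_k+\bar b_J+2\sqrt\eta .$$

By Lemma 2 and (2), $\delta\,\mathbb Ee_A$ equals $\delta\,\mathbb E\ell(v^J)$ plus a mass of at most $K\bar b_J+\eta$ from the default answer. Both $\delta\,\mathbb Ee_A$ and $f(\mu)-q$ have total mass $\delta$, so their $\ell_1$ distance is twice the total positive part of their difference. This is at most $4K\bar b_J+4K\sqrt\eta+2\eta$. Using $2^J\ge T$ completes the proof. □

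## B PROOF OF THEOREMS 1–3

### B.1 Proof of Theorem 1

Write $\Lambda=\Lambda_T(\mu)$ and $\Pi=\Pi_T(\mu,M)$. For the analysis, let all $I$ epochs run to completion.

Generate an independent infinite stream for each epoch and arm. The allocation $\widehat p_i$ depends only on the streams and lottery randomness of epochs up to $i$. It does not depend on which entries came from regular rounds and which from forced pulls. The sizes $n_i$ are determined by earlier epochs. Consequently, conditionally on earlier epochs and on step 2, `Draw` reads independent rewards.

**Success events** Let $\mathcal E_i$ be the event that $\widehat\mu_{i'}\in B(\mu,w_{i'})$ for all $i'\le i$. Then
$$\mathbb P(\mathcal E_i^c)\le2KIe^{-\beta/2}\le C(KT)^{-5}.$$
The vectors $q_i$ and $n_i$ are nondecreasing in $i$. On $\mathcal E_i$ we therefore have $B(\mu,3w_i)\subset\mathcal C_i$, so Lemma 1 applies whenever $\delta_i>0$. If $\delta_i=0$ on $\mathcal E_i$, then $\widehat p_i=f(\mu)$.

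Conditionally on steps 1–3, the mean of $\widehat p_i$ is
$$\frac{2\delta_i}{1+\delta_i}\Big(\frac{q_i}2+\frac{1+\delta_i}2\,\mathbb Ee_A\Big)+\frac{q_i}{1+\delta_i}=q_i+\delta_i\,\mathbb Ee_A .$$
Lemma 1 yields
$$\|\mathbb E\widehat p_i-f(\mu)\|_1\le CK\iota^2(1+\Lambda)/T.\tag{3}$$
The lottery has probability at most $2\delta_i$. Without it, $\|\widehat p_i-f(\mu)\|_1\le2\delta_i$ on $\mathcal E_i$. Hence
$$\mathbb E\|\widehat p_i-f(\mu)\|_1\le6\,\mathbb E[\delta_i\mathbb I(\mathcal E_i)]+2\,\mathbb P(\mathcal E_i^c).\tag{4}$$

**Forced pulls** Step 2 and level 0 of `Draw` together read at most
$$2n_{i,k}\le128\beta M+m_{i-1}q_{i-1,k}/4$$
rewards of arm $k$. Given $\widehat p_{i-1}\ge q_{i-1}/2$, the previous epoch supplies a binomial number $Z$ of rewards, with mean $z\ge m_{i-1}q_{i-1,k}/2$. (For $i=1$, take $Z=z=0$.) The inequality $(u-a)_+\le u^2/(4a)$, with $u=z-Z$ and $a=z/2$, gives $\mathbb E(z/2-Z)_+\le1/2$. So these reads force at most $128\beta M+1$ pulls per arm in expectation.

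By Lemma 1, higher levels add at most $CK^2\iota^3(1+\Lambda)$ expected pulls on $\mathcal E_i$. They never add more than $2KT$. Summing over epochs, the total number $U$ of forced pulls satisfies
$$\mathbb EU\le CK^3\iota^5(M+\Lambda).\tag{5}$$

**Long-term error** Let $\widetilde N(t)$ count the pulls in the first $t$ regular rounds. Then $\|N(t)-\widetilde N(t)\|_1\le2U$. By (3), for $t\le T$,
$$\|\mathbb E\widetilde N(t)-tf(\mu)\|_1\le CK\iota^2(1+\Lambda).$$
With (5), this proves the first bound.

**Per-round error** Call epoch $i$ *stable* if $q_{i,k}+1/T\le2(q_{i-1,k}+1/T)$ for every $k$. Each sequence $q_{i,k}+1/T$ is nondecreasing within $[1/T,1+1/T]$. At most $K(J+1)=R-1$ epochs are therefore unstable.

Let $t_i=m_{i-1}/(512\beta)\le T$. In a stable epoch,
$$M+t_iq_{i,k}\le2M+2t_iq_{i-1,k}\le\frac{n_{i,k}}{16\beta}=(4w_{i,k})^{-2}.$$
On $\mathcal E_i$, the box $\mathcal C_i$ contains $\mu$ and has half-widths at most $4w_i$. It is thus $(M,t_i)$-blind, and
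$$\delta_i\le K\operatorname{osc}(\mathcal C_i)\le K\Pi/t_i .$$

Now take any epoch $i$ with $m_i\ge2$. One of the $R$ epochs of length $m_i/2$ is stable. Call it $i'$, and note that $m_{i'-1}\ge m_i/4$ and $\delta_i\le\delta_{i'}$. It follows that on $\mathcal E_i$, for every $i$,
$$m_i\delta_i\le1+2048K\beta\Pi .$$
By Jensen's inequality, conditioning on the algorithm's internal randomness can only increase the per-round error. Using (4),
$$\mathcal P_T\le2\,\mathbb EU+\sum_im_i\,\mathbb E\|\widehat p_i-f(\mu)\|_1\le2\,\mathbb EU+CK^2\iota^3(1+\Pi).$$
With (5), this proves the second bound. □

### B.2 Proof of Theorem 2

Fix a policy achieving $(L,P)$ and set $\rho=L^{-1/2}$. Write $\mathbb P_x$ for its law on the Gaussian instance with means $x$.

**Curvature** Fix $k$ and define the smooth function $g_t(x)=\mathbb E_xN_k(t)/t\in[0,1]$. By assumption, $|g_t-f_k|\le L/t$ on $B(\mu,2\rho)$ for all $t\le T$.

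Fix $x\in B(\mu,\rho)$ and $h$ with $\|h\|_\infty\le1$. A change of measure gives
$$g_t(x+zh)=\mathbb E_x\Big[\frac{N_k(t)}te^{zS-z^2V/2}\Big],\qquad S=\sum_{s\le t}h_{A_s}(Y_s-x_{A_s}),\quad V=\sum_{s\le t}h_{A_s}^2\le t .$$
The right side is an entire function of $z=a+\mathrm ib$. Since $\mathbb E_xe^{aS-a^2V/2}=1$,
$$|g_t(x+zh)|\le e^{tb^2/2}.\tag{6}$$
In particular, Cauchy's estimate gives $|\partial_h^2g_1(x)|\le C$.

For integers $t\le t'\le2t\wedge T$, let
$$G(z)=(g_{t'}-g_t)(x+zh)\,e^{-tz^2},\qquad\varepsilon=2L/t .$$
On the real line, $|G|\le\varepsilon$. For $|a|\le\rho$ this follows from the assumption, and for $|a|>\rho$ it follows from $e^{-t/L}\le L/t$. By (6), we also have $|G(a+\mathrm ib)|\le2e^{2tb^2}$.

Hadamard's three-lines theorem states that $\log\sup_a|G(a+\mathrm ib)|$ is convex in $b$ on any strip where $G$ is bounded and holomorphic. Apply it between $0$ and $\pm b_0$, where $b_0=\sqrt{\iota/t}$. As $2/\varepsilon\le T\le e^\iota$, we get
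$$|G(a+\mathrm ib)|\le\varepsilon\,e^{3\iota|b|/b_0}\qquad\text{for }|b|\le b_0 .$$
On the disc $|z|\le(t\iota)^{-1/2}$, this gives $|(g_{t'}-g_t)(x+zh)|\le e^4\varepsilon$. Cauchy's estimate then yields
$$|\partial_h^2(g_{t'}-g_t)(x)|\le4e^4L\iota .$$
Telescoping along $1,2,4,\dots,T$ gives $|\partial_h^2g_T|\le CL\iota^2$ on $B(\mu,\rho)$.

Taylor's formula and the bound $|g_T-f_k|\le L/T$ now imply, for $r\le\rho$,
$$\gamma(B(\mu,r))\le CL\iota^2r^2+2L/T .$$
Thus $n\gamma(B(\mu,n^{-1/2}))\le CL\iota^2$ for $L\le n\le T$. For $n<L$, use $\gamma\le1$. This proves the first inequality.

Under full information, the likelihood ratio has the same form with $V\le Kt$. The same argument applies with $b_0=\sqrt{\iota/(Kt)}$ and a disc of radius $(Kt\iota)^{-1/2}$, and loses a factor $K$.

**Blind boxes** Let $B\ni\mu$ be $(DL,t)$-blind with half-widths $w$, where $t\le T$. Then $B\subset B(\mu,2\rho)$. Put $s=\lfloor t/D\rfloor$. If $s=0$, then $t\operatorname{osc}(B)\le D\le DP$, so assume $s\ge1$.

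Let $u_k=L+s\inf_Bf_k\ge1$, so that $w_k^2u_k\le1/D$. Choose $z^k\in B$ with $sf_k(z^k)\le u_k$. The long-term guarantee gives $\mathbb E_{z^k}N_k(s)\le2u_k$.

Let $\tau$ be the first time at which some $N_k$ reaches $32Ku_k$, capped at $s$. Let $E_k=\{N_k(\tau)\ge32Ku_k\}$. Markov's inequality gives $\mathbb P_{z^k}(E_k)\le1/(16K)$.

We always have $N_k(\tau)\le64Ku_k$. For $x,x'\in B$, the chain rule therefore bounds the divergence between the laws of the stopped history $\mathcal H_\tau$:
$$\mathrm{KL}=\frac12\sum_k\mathbb E_x[N_k(\tau)](x_k-x'_k)^2\le\frac{128K^2}D=\frac1{16K}.$$
The squared Hellinger distance is at most the divergence. Hence $\mathbb P_x(E)\le2\mathbb P_{x'}(E)+2\,\mathrm{KL}$ for every event $E$ of the stopped history. Taking $x'=z^k$ gives $\mathbb P_x(E_k)\le1/(4K)$. Thus $\mathbb P_x(\tau=s)\ge3/4$ for every $x\in B$.

By Pinsker's inequality, the stopped laws at any $x,x'\in B$ are within total variation $1/8$. Their common part gives mass at least $1/2$ to $\{\tau=s\}$. On that event, $p_1,\dots,p_s$ are functions of $\mathcal H_\tau$, and
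$$\sum_{j\le s}\big(\|p_j-f(x)\|_1+\|p_j-f(x')\|_1\big)\ge s\|f(x)-f(x')\|_1 .$$
Integrating against the common part gives $2P\ge\frac s2\|f(x)-f(x')\|_1$. Since $t\le2Ds$, we conclude that $t\operatorname{osc}(B)\le8DP$. □

### B.3 Proof of Theorem 3

In this proof, the constants $c,C>0$ may depend on the contract, and $T$ is large. A constant contract can be played exactly. For the other classes, Corollary 1 reduces the theorem to estimates of $\Lambda_T$ and $\Pi_T(M)$.

**Curvature** Suppose that $f$ is discontinuous. Take $x^n\to\mu$ with $|f_j(x^n)-f_j(\mu)|\ge c$ for some $j$. For any $r>0$ and large $n$, the point $x^n$ is the mean of a two-point law on $B(\mu,r)$ that puts mass $1-\|x^n-\mu\|_\infty/r$ on $\mu$. Letting $n\to\infty$ gives $\gamma(B(\mu,r))\ge c$. Hence $\Lambda_T\ge cT$. Every policy has $\mathcal P_T\le2T$, which settles this class.

Suppose from now on that $f$ is continuous and nonconstant. It is Lipschitz, so $\Lambda_T\le C\sqrt T$. On some axis-parallel line, some $F_j$ is bounded, piecewise affine and nonconstant, so it has a kink. The function $f_j$ has distinct one-sided derivatives at the corresponding point $\mu$. Symmetric two-point laws give $\gamma(B(\mu,r))\ge cr$ for small $r$. Thus $\Lambda_T\asymp\sqrt T$.

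It remains to estimate $\Pi_T(M)$ for $M\ge\sqrt T$, where all blind boxes are small. The map $(\phi_k)_k$ sends boxes to boxes and changes widths by bounded factors. It preserves silence, and affects blindness only through constant factors in $M$ and $t$. We may therefore take $f=F$. We also replace the cells by the closures of the full-dimensional ones. These cover $\mathbb R^K$, and $F$ is affine on each.

**Self-revealing contracts** Let $c_0>0$ bound the relevant shares from below. Let $B$ be $(M,t)$-blind, and small enough that $\operatorname{osc}(B)<c_0/2$.

If $\inf_BF_k<c_0/2$, then $F_k<c_0$ on $B$. So $B$ meets no cell with $\partial_kF\ne0$, and $F$ is constant along direction $k$ within $B$. Otherwise, blindness gives $w_k\le C/\sqrt t$. Hence $\operatorname{osc}(B)\le C/\sqrt t$ and
$$\Pi_T(M)\le C\sqrt T.\tag{7}$$

**Contracts that are not self-revealing** There are an arm $k$ and a cell on which $\partial_kF\ne0$ and $\inf F_k=0$. This infimum is attained at a point $z$, since the cell is a polyhedron.

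Take a segment of the cell in direction $k$ and contract it toward $z$ by a factor $r$. The result is a box with $w_k\asymp r$ and all other widths zero. On it, $F_k\le r$ and the oscillation is at least $cr$. For $M\le T^{2/3}$, it is $(M,T)$-blind when $r$ is a small multiple of $T^{-1/3}$. Therefore
$$\Pi_T(M)\ge cT^{2/3}\qquad\text{for }M\le T^{2/3}.\tag{8}$$

**A polyhedral description** A *configuration* is a box with half-widths $w$, together with points $x,x',z^1,\dots,z^K$ in it. A *pattern* specifies a cell for each of these points, an index $j$ and a set $S\subset[K]$. There are finitely many patterns.

The configurations that fit a pattern form a polyhedron. On it, the three quantities
$$\sigma=\sum_kw_k,\qquad \xi=\sum_{k\in S}F_k(z^k)+\sum_{k\notin S}w_k,\qquad d=F_j(x)-F_j(x')$$
are affine. Their joint image is thus a closed polyhedron $Q\subset\mathbb R^3$, on which $\sigma,\xi\ge0$ and $|d|\le C\sigma$. A box is silent exactly when it admits a configuration and a pattern with $\xi=0$.

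We claim that $F$ is conflicting if and only if some $Q$ contains both the origin and a point $(\sigma,0,d)$ with $d\ne0$. If $F$ is conflicting, one of the finitely many $Q$ contains such points with $\sigma\to0$. Being closed, it contains the origin. Conversely, the segment from the origin to $(\sigma,0,d)$ lies in $Q$. It provides, for every small $r$, a silent box with $\sum_kw_k=r$ and oscillation at least $cr$.

**Conflicting contracts** A silent box with half-widths at most $M^{-1/2}$ is $(M,T)$-blind. The boxes just constructed give $\Pi_T(M)\ge cT/\sqrt M$, and the Lipschitz property gives the reverse bound. Hence
$$\Pi_T(M)\asymp T/\sqrt M.\tag{9}$$
Comparison with (7) shows that no contract is both conflicting and self-revealing.

**Marginal contracts** Let $B$ be $(M,t)$-blind. Choose $z^k$ minimizing $F_k$ on $B$, and take $S=\{k:F_k(z^k)<w_k\}$. Choose $j,x,x'$ so that $d=\operatorname{osc}(B)$. Then
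$$\xi=\sum_k\big(w_k\wedge\inf_BF_k\big)\le\sigma .$$
Since $B$ is small, the point $(\sigma,\xi,d)$ is close to the origin. The polyhedra are closed and finite in number, so its polyhedron $Q$ contains the origin. By the claim, $d$ vanishes on $Q\cap\{\xi=0\}$.

Hoffman's (1952) bound states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $Q\cap\{\xi=0\}$, it gives $d\le C\xi$. By blindness,
$$\big(w_k\wedge\inf_BF_k\big)^3\le w_k^2\inf_BF_k\le1/t .$$
Thus $\operatorname{osc}(B)\le Ct^{-1/3}$ and
$$\Pi_T(M)\le CT^{2/3}.\tag{10}$$

Substituting $\Lambda_T\asymp\sqrt T$ and (7)–(10) into Corollary 1 gives conditions 2–4. In the marginal case with $L>T^{2/3}$, the condition $P\ge T^{2/3}$ follows from $P\ge L$. □
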